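\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{ex}{Example}

\newcommand{\myparagraph}[1]{\smallskip\noindent\textbf{#1.}}
\def\CC{\mathbb{C}}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\T{\mathcal{T}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\id}{id}

\begin{document}

\title{How Much Counting Can Miss in Low-Rank \\ Matrix Completion: The Sharp Constant $1/e$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
Completing a rank-$r$ matrix with $m$ rows amounts to finding its column space, which has $r(m-r)$ degrees of freedom. Tsakiris showed that an observation pattern can remove all of them only if it passes a counting test: it must contain a relaxed support of a linkage matching field. Small examples show that the test is not sufficient. This paper determines how far from sufficient it is. We construct patterns that pass the test and leave $(1/e-o(1))\,r(m-r)$ degrees of freedom undetermined, as $r$ and $m-r$ grow. We also prove that no pattern passing the test leaves more than $(1/e+1/(2r))\,r(m-r)$. The upper bound rests on an inequality for the Harder--Narasimhan slopes of the coordinate sections of a generic linear subspace.
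\end{abstract}
}

\maketitle

%%%%%%%%
\section{Introduction}

\subsection{Finite Completability}

Low-Rank Matrix Completion (LRMC) asks for an $m\times n$ matrix $X$ of rank $r$, given its entries on a pattern $\Omega\subset[m]\times[n]$. If these entries determine a generic $X$ up to finitely many possibilities, then $\Omega$ is called \emph{finitely completable} \cite{SC,KTT}. A column with at least $r$ observed entries can be filled in once the column space is known. The essential unknown is therefore a point of the Grassmannian $\Gr(r,m)$, which has dimension $r(m-r)$.

\subsection{The Counting Condition}

Tsakiris \cite{Tsa23} read a column with $t$ observed entries as $t-r$ linear equations in the Pl\"ucker coordinates of the column space, and obtained two conditions for finite completability. The sufficient one asks that the columns split into $r$ groups, each inducing a \emph{support of a linkage matching field} (SLMF). The necessary one is a count. There must be $r(m-r)$ equations, of which at most $r(\#I-r)$ involve only a given set $I$ of rows. A minimal pattern that passes this count is a \emph{relaxed SLMF}.

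It is known that a relaxed SLMF can have infinitely many completions. This leaves open how informative the count is. It might overlook only a few parameters, or it might accept patterns that say almost nothing about the column space. We show that in the worst case it overlooks a fraction $1/e$ of the parameters, up to lower-order terms.

\subsection{Related Work}

The count is sufficient when $r=1$, when $r\ge\min\{m,n\}-2$, and when each column has $r+1$ observed entries \cite{Tsa24}. An early version of \cite{Tsa24} conjectured that it always implies the partition condition. The same inequalities are the Laman counts of bipartite rigidity \cite{KNN}. They also define the \emph{regular} erasure patterns of tensor codes, which were conjectured in \cite{GHK} to be correctable.

A $5\times5$ pattern in rank $2$ refutes both conjectures; see \cite[Example 5.5]{KNN}, \cite[Lemma 4]{HPYW} and \cite[Example 3.5]{NT}. It extends to all $r\ge2$ and $m,n\ge r+3$ \cite[Theorem 4]{HPYW}, \cite[Corollary 1.5]{BDGGL}. Exact descriptions of finite completability are available for $r=2$ \cite{Ber} and for $m-r\le3$ \cite{BDGGL}. Nicklasson and Tsakiris \cite{NT} give further obstructions, coming from overlapping submatrices.

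These works decide whether the count fails. We are not aware of an earlier estimate of the largest possible failure. In particular, we know of no earlier proof that the count guarantees a fraction of the $r(m-r)$ constraints that stays positive as $r$ grows.

\subsection{Paper Contributions}

\begin{enumerate}
\item Relaxed SLMF's for which the completions of a generic matrix form a set of dimension $(1/e-o(1))\,r(m-r)$ (Theorem \ref{thm:lower}).
\item A matching upper bound $(r/e+1/2)(m-r)$, valid for all $r,m,n$ (Theorem \ref{thm:upper}).
\item A version of the partition conjecture that is true up to a constant factor (Theorem \ref{thm:partition}).
\item The main tool behind 2) and 3): an inequality that carries the count from coordinate subspaces to the Harder--Narasimhan filtration (Proposition \ref{prp:slopes}).
\end{enumerate}

We state the results and describe the construction in \S\ref{section:main}. Background on systems of subspaces is in \S\ref{section:prelim}, and \S\ref{section:slopes} applies it to LRMC. We credit the sources of our techniques in \S\ref{section:literature}. The remaining proofs are in \S\ref{section:proofs}.

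%%%%%%%%
\section{Main Results} \label{section:main}

\subsection{Notation}

Let $[k]=\{1,\dots,k\}$ and $t_+=\max\{t,0\}$. As in \cite{Tsa23}, we write $\Omega=\bigcup_{j\in[n]}\omega_j\times\{j\}$, where $\omega_j\subset[m]$ lists the observed rows of column $j$. Throughout, $1\le r<m$, $r\le n$, and $\#\omega_j\ge r$ for every $j$.

We denote by $\delta(\Omega)$ the dimension of the set of rank-$r$ completions of a generic rank-$r$ matrix observed at $\Omega$. Thus $0\le\delta(\Omega)\le r(m-r)$, and $\Omega$ is finitely completable exactly when $\delta(\Omega)=0$. This number is determined by the generic rank of a Jacobian matrix, so it is the same over $\RR$ and $\CC$. We work over $\CC$.

\subsection{Relaxed SLMF's}

The number of equations that $\Omega$ places on a set $I\subset[m]$ of rows is
$$\ell(I)=\sum_{j\in[n]}\big(\#(\omega_j\cap I)-r\big)_+ .$$

\begin{definition}
A pattern is \emph{sparse} if $\ell(I)\le r(\#I-r)$ whenever $\#I\ge r$. A sparse pattern with $\ell([m])=r(m-r)$ is a \emph{relaxed-$(r,r,m)$-SLMF} \cite{Tsa23}, or a relaxed SLMF for short.
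\end{definition}

A relaxed SLMF has $r(m+n-r)$ entries, and every finitely completable pattern contains one \cite[\S4]{Tsa23}.

\begin{ex} \label{ex:main}
Let $r=2$ and $m=n=2N+1$. Take two columns with support $\{1,2t,2t+1\}$ for each $t\in[N]$, and one column with support $\{2,\dots,m\}$. For $N=3$ this is
$$\Omega=\begin{bmatrix}
1&1&1&1&1&1&0\\
1&1&0&0&0&0&1\\
1&1&0&0&0&0&1\\
0&0&1&1&0&0&1\\
0&0&1&1&0&0&1\\
0&0&0&0&1&1&1\\
0&0&0&0&1&1&1
\end{bmatrix}.$$
The pattern is sparse by Lemma \ref{lem:glue} below, and $\ell([m])=2(m-2)$. Each of $N$ different $3\times3$ minors determines the top right entry. Comparing the $N$ values gives $N-1$ independent relations among the observations, so $\delta(\Omega)\ge N-1$. The case $N=2$ is the known $5\times5$ example.
\end{ex}

\subsection{The Bounds}

Here is our lower bound.

\begin{thm} \label{thm:lower}
Let $k\ge6$ be an integer and suppose that $\min\{r,m-r\}\ge k^{2k+3}$. Then there is a relaxed-$(r,r,m)$-SLMF $\Omega$ with
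$$\delta(\Omega)\ \ge\ \frac1e\Big(1-\frac6k\Big)\,r(m-r).$$
\end{thm}

The next result shows that the constant $1/e$ cannot be increased.

\begin{thm} \label{thm:upper}
For all $r,m,n$, every pattern $\Omega\subset[m]\times[n]$ that contains a relaxed-$(r,r,m)$-SLMF satisfies
$$\delta(\Omega)\ \le\ \Big(\frac1e+\frac1{2r}\Big)\,r(m-r).$$
\end{thm}

Taking the largest admissible $k$ in Theorem \ref{thm:lower} gives:

\begin{cor} \label{cor:sharp}
Let $\delta_{\max}(r,m)$ be the largest value of $\delta$ over all relaxed-$(r,r,m)$-SLMF's, with any number of columns. As $t=\min\{r,m-r\}\to\infty$,
$$\frac{\delta_{\max}(r,m)}{\dim\Gr(r,m)}=\frac1e+O\Big(\frac{\log\log t}{\log t}\Big).$$
\end{cor}

The proof of Theorem \ref{thm:upper} also recovers part of the partition conjecture. A \emph{partial SLMF of size $s$} is a list of subsets $\varphi_1,\dots,\varphi_s$ of $[m]$, each of size $r+1$, such that any $t\ge1$ of them cover at least $t+r$ rows. For $s=m-r$ it is an SLMF in the sense of \cite{SZ}. A set $J$ of columns \emph{induces} it if each $\varphi_i$ lies in some $\omega_j$ with $j\in J$.

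\begin{thm} \label{thm:partition}
The columns of any relaxed-$(r,r,m)$-SLMF can be divided into $r$ disjoint groups that induce partial SLMF's of total size at least $0.48\,r(m-r)$.
\end{thm}

The sufficient condition of \cite[Theorem 1]{Tsa23} is the case of total size $r(m-r)$.

\subsection{Designing the Extremal Patterns} \label{subsection:design}

The patterns of Theorem \ref{thm:lower} come from repeating one operation.

\begin{definition} \label{dfn:glue}
Let $\Omega$ be a pattern on $r+D$ rows, with $D\ge1$. Let $N\ge1$ and $c,x\ge0$ be integers such that either $c=x=0$, or
\begin{align}
D+c\le r\qquad\text{and}\qquad x(D+c)\le rc. \label{eq:glue}
\end{align}
Take disjoint sets of rows $K,P_1,\dots,P_N$ with $\#K=r-c$ and $\#P_t=D+c$. Place a copy of $\Omega$ on each $K\cup P_t$, using separate columns for different copies. If $x>0$, fix $R\subset K$ with $\#R=D$, and add $x$ columns observed on all rows outside $R$. The resulting pattern on $r+N(D+c)-c$ rows is an \emph{$(N,c,x)$-gluing} of $\Omega$.
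\end{definition}

Example \ref{ex:main} is an $(N,1,1)$-gluing of a fully observed $3\times2$ pattern.

\begin{lem} \label{lem:glue}
A gluing of a sparse pattern is sparse.
\end{lem}

\begin{lem} \label{lem:extend}
Every sparse pattern can be extended to a relaxed SLMF by appending columns with $r+1$ entries.
\end{lem}

Let us give the intuition behind $1/e$. An added column meets the rows of each copy in only $r$ places, so the count on a single copy ignores it. Nevertheless, it imposes many constraints on the copies taken together. Start from blocks that are already determined, and glue repeatedly with $N$ large, $c\approx D/k$ and $x\approx r/k$. After $\tau k$ rounds, the original blocks carry about a fraction $e^{-\tau}$ of the unknowns, and each of these unknowns has about $\tau$ surplus equations. The wasted fraction is then about $\tau e^{-\tau}$, which is largest at $\tau=1$.

\subsection{Regimes}

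\myparagraph{Rank} Corollary \ref{cor:sharp} needs no relation between $r$ and $m$. It covers slowly growing rank as well as rank close to $m$. Some growth condition on both $r$ and $m-r$ is needed, since $\delta_{\max}=0$ when $r=1$ or $m-r\le2$.

\myparagraph{Limitations} We do not determine the best constant for a fixed $r$, or for a prescribed ratio $n/m$. The error terms in Theorems \ref{thm:lower} and \ref{thm:upper} do not match, and we do not claim that $0.48$ is optimal in Theorem \ref{thm:partition}.

%%%%%%%%
\section{Preliminaries on Systems of Subspaces} \label{section:prelim}

\subsection{Weights and light systems}

A \emph{system} is a finite-dimensional vector space $A$ with subspaces $A_1,\dots,A_n$. The \emph{weight} of a subspace $S\subset A$ is
$$w(S)=\sum_{j\in[n]}\dim(S\cap A_j).$$
We make $S$ a system using the $S\cap A_j$, and $A/S$ a system using the images of the $A_j$. Then $w(S'/S)=w(S')-w(S)$ for $S\subset S'$. A \emph{morphism} $f:A\to A'$ is a linear map with $f(A_j)\subset A'_j$ for all $j$.

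For $b\ge0$, a system is \emph{$b$-light} if each of its subspaces satisfies $w(S)\le b\dim S$. If $f:A\to A'$ is a morphism and $A'$ is $b$-light, then $\sum_j\dim f(A_j)\le w(f(A))$ gives
\begin{align}
w(A)\le w(\ker f)+b\,\rank f. \label{eq:light}
\end{align}
Applying \eqref{eq:light} to projections shows that direct sums of $b$-light systems are $b$-light. In particular, if $A$ is $b$-light and $V$ is any vector space, then $V\otimes A$ with the subspaces $V\otimes A_j$ is $b$-light.

\subsection{Slopes}

Choose a non-zero subspace $S^1\subset A$ that maximizes $w(S)/\dim S$, and repeat in $A/S^1$. This produces a chain $0=S^0\subset S^1\subset\dots\subset S^p=A$. The quotient $G^l=S^l/S^{l-1}$ has some dimension $d_l$, has weight $\mu_ld_l$, and is $\mu_l$-light. The numbers $\mu_1\ge\dots\ge\mu_p\ge0$ are the \emph{slopes}. After merging steps of equal slope, the chain is the Harder--Narasimhan filtration of $A$.

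For $b\ge0$, let $S(b)$ be the last $S^l$ with $\mu_l>b$, or zero if there is none. Put
$$\Delta(b)=\sum_l d_l(\mu_l-b)_+=w(S(b))-b\dim S(b).$$
The function $\Delta$ is continuous and piecewise linear, with $\Delta(0)=w(A)$. Away from the slopes, $\Delta'(b)=-\dim S(b)$.

\begin{lem} \label{lem:threshold}
The system $A/S(b)$ is $b$-light, and every morphism from $S(b)$ to a $b$-light system is zero.
\end{lem}

\begin{proof}
Let $T\subset A$ and $t_l=\dim(T\cap S^l)-\dim(T\cap S^{l-1})$. Applying \eqref{eq:light} to the maps $T\cap S^l\to G^l$ gives
$$w(T)-b\dim T\le\sum_l(\mu_l-b)t_l\le\Delta(b).$$
For $T\supset S(b)$ this is the first claim. Equality throughout forces $t_l=d_l$ whenever $\mu_l>b$, that is, $T\supset S(b)$. By \eqref{eq:light}, the kernel of a morphism from $S(b)$ to a $b$-light system attains equality. It is therefore all of $S(b)$.
\end{proof}

\subsection{Tensor products}

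We need one substantial result from the literature. Suppose that a complex vector space $A\neq0$ carries $n$ finite filtrations $A=F_j^0\supset F_j^1\supset\dots\supset0$. Put
$$\mu_{\max}(A)=\max_{0\ne S\subset A}\ \frac1{\dim S}\sum_{j\in[n]}\sum_{i\ge1}\dim(S\cap F_j^i).$$
The tensor product of two such spaces is filtered by $F^i_j(A\otimes A')=\sum_{a+a'=i}F_j^a(A)\otimes F_j^{a'}(A')$.

\begin{prp}[Faltings--W\"ustholz \cite{FW}; see also \cite{Tot}] \label{prp:FW}
$\mu_{\max}(A\otimes A')=\mu_{\max}(A)+\mu_{\max}(A')$.
\end{prp}

This is often stated in the equivalent form that tensor products of semistable filtered spaces are semistable. We apply it to the filtrations $H\supset H_j\supset0$ of a system $H$, and drop the terms with $i=2$.

\begin{cor} \label{cor:tensor}
If $H$ is $b$-light, then $H\otimes H$ with the subspaces $H_j\otimes H+H\otimes H_j$ is $2b$-light.
\end{cor}

%%%%%%%%
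\section{LRMC via Slopes} \label{section:slopes}

\myparagraph{The system of a pattern} Let $B\in\CC^{m\times r}$ be a basis of the column space, with all $r\times r$ minors non-zero. Let $\CC^I\subset\CC^m$ denote the vectors supported on $I$, and put
$$W=\ker B^\top,\qquad W_I=W\cap\CC^I,\qquad U_j=W_{\omega_j}.$$
Then $\dim W_I=(\#I-r)_+$. We regard $W$ as a system with subspaces $U_1,\dots,U_n$. Since $w(W_I)=\ell(I)$, sparsity says exactly that
\begin{align}
w(W_I)\le r\dim W_I\quad\text{for all }I\subset[m]. \label{eq:count}
\end{align}
For any system $A$, any $J\subset[n]$ and any integer $\kappa\ge0$, define
$$\rho_\kappa(J)=\dim\sum_{j\in J}A_j\otimes y_j\qquad\text{for generic }y_j\in\CC^\kappa.$$
The usual Jacobian criterion \cite{SC,KTT} takes the following form.

\begin{prp} \label{prp:dimension}
For generic $B$ and the system $W$, we have $\delta(\Omega)=r(m-r)-\rho_r([n])$. If $\Omega$ is a relaxed SLMF, then $\delta(\Omega)\ge w(S)-r\dim S$ for every subspace $S\subset W$.
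\end{prp}

Thus any subspace of large weight obstructs completion, while the count tests only the subspaces $W_I$.

\myparagraph{Bounding the slopes} The next proposition limits the weight of the subspaces that the count does not test. Let
$$\eta(x)=\begin{cases}e^{-x},&0\le x\le1,\\ 1/(ex),&x\ge1.\end{cases}$$

\begin{prp} \label{prp:slopes}
Let $\Omega$ be sparse and $B$ generic. For every $b\ge0$, the system $W$ satisfies
\begin{align}
\Delta(b)\le\max\{r,b\}\,\dim S(b). \label{eq:key}
\end{align}
Consequently $\Delta(b)\le w(W)\,\eta(b/r)$.
\end{prp}

The proof follows the subspace $S(b)$ as $B$ moves. The derivative of this motion yields a family of linear operators on $S(b)$. Their joint eigenspaces turn out to be of the form $W_I$, so \eqref{eq:count} applies to them. Two lemmas carry this out. The first supplies the derivative.

\begin{lem} \label{lem:lift}
The following holds for all $B$ in a dense open set. For every subspace $S\subset W$ and every linear map $\psi:S\to\CC^r$, there is a linear map $\Lambda:S\to\CC^m/S$ such that
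\begin{align}
B^\top\Lambda=\psi\qquad\text{and}\qquad\Lambda(S\cap\CC^I)\subset(\CC^I+S)/S\quad\text{for all }I\subset[m]. \label{eq:lift}
\end{align}
\end{lem}

We call $\Lambda$ a \emph{lifting} of $\psi$. The second lemma bounds the weight of a system in terms of joint eigenspaces.

\begin{lem} \label{lem:eigen}
Let $S$ be a system and $H$ a $b$-light system. Let $\Gamma:S\to S\otimes H$ be linear, and suppose that there are $h_1,\dots,h_n\in H$ with
\begin{align}
\Gamma u-u\otimes h_j\in S\otimes H_j\quad\text{for all }j\in[n],\ u\in S_j. \label{eq:compatible}
\end{align}
For $h\in H$ put $E_h=\{u\in S:\Gamma u=u\otimes h\}$, and let $E=\bigoplus_hE_h$. Then
$$w(S)-b\dim S\ \le\ \sum_hw(E_h)+b(\dim S-\dim E).$$
\end{lem}

\myparagraph{From slopes to rank} A relaxed SLMF has $\delta(\Omega)\ge\Delta(r)$ by Proposition \ref{prp:dimension}. For Theorem \ref{thm:upper} we need a bound in the other direction, and an average of $\Delta$ provides one. Let $\gamma_\kappa$ be a sum of $\kappa$ independent exponential random variables of mean $1$.

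\begin{prp} \label{prp:rank}
Let $A$ be any system, $\kappa\ge1$ and $0<q\le1$. If $J$ contains each $j\in[n]$ independently with probability $q$, then
$$\EE\,\rho_\kappa(J)\ \ge\ q\,\big(w(A)-\EE\,\Delta(\gamma_\kappa/q)\big).$$
\end{prp}

%%%%%%%%
\section{Comments on Existing Literature} \label{section:literature}

One round of gluing generalizes the $5\times5$ example of \cite{KNN,HPYW}, which is a bipartite relative of the double banana of rigidity theory. Dependencies created by overlapping blocks are studied in \cite[\S5]{NT}. Our addition is the repetition at many scales, with multiplicities chosen by \eqref{eq:glue}.

At $b=0$, inequality \eqref{eq:key} says that $\sum_jU_j$ has dimension at least $w(W)/r$. This case follows from the work of Sturmfels and Zelevinsky \cite{SZ}, or from Lov\'asz's theorem on generic hyperplane sections \cite{Lov}. The difficulty for $b>0$ is that $S(b)$ need not be a sum of subspaces $W_I$. Obtaining operators by differentiating a moving linear space is a classical idea in the study of Gauss maps \cite{GH}.

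The number $w(W)-\Delta(r)$ is the non-commutative rank of the linear map that defines $\rho_r([n])$. In general, rank is at least half of non-commutative rank \cite{FR}, and the factor $1/2$ cannot be improved \cite{DM}. That loss would destroy the sharp constant, which is why we need Proposition \ref{prp:rank}. Its proof combines a first-order property of matrices of maximal rank, going back to Flanders \cite{Fla}, with a differential inequality of the kind used for submodular functions in \cite{CCPV}.

%%%%%%%%
\section{Proofs} \label{section:proofs}

We prove the statements of \S\ref{section:slopes} first and then deduce those of \S\ref{section:main}.

\subsection{Proofs for \S\ref{section:slopes}}

\myparagraph{Proof of Proposition \ref{prp:dimension}}
Write $X=BY^\top$, where $Y$ has rows $y_1,\dots,y_n\in\CC^r$. The possible observations form a set whose dimension is the generic rank of
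$$(\dot B,\dot Y)\mapsto(\dot BY^\top+B\dot Y^\top)|_\Omega.$$
A matrix $Z$ supported on $\Omega$ annihilates the image if and only if $B^\top Z=0$ and $ZY=0$. Equivalently, its columns $(z_j)$ lie in the kernel of
\begin{align}
\bigoplus_jU_j\to W\otimes\CC^r,\qquad(z_j)\mapsto\sum_jz_j\otimes y_j. \label{eq:map}
\end{align}
The source has dimension $\#\Omega-rn$, so the Jacobian has rank $rn+\rho_r([n])$. Subtracting this from $r(m+n-r)$ gives the formula.

For a relaxed SLMF, the source of \eqref{eq:map} has dimension $r(m-r)$, so $\delta(\Omega)$ is the dimension of the kernel. The map sends $\bigoplus_j(U_j\cap S)$ into $S\otimes\CC^r$, which gives the inequality. \qed

\myparagraph{Proof of Lemma \ref{lem:lift}}
Partition each Grassmannian $\Gr(s,m)$ into finitely many smooth irreducible locally closed subvarieties $\mathcal Z$, on each of which all the numbers $\dim(S\cap\CC^I)$ are constant. The variety
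$$\mathcal X=\{(S,B):S\in\mathcal Z,\ B^\top S=0\}$$
is a vector bundle over $\mathcal Z$, so it is smooth. By generic smoothness \cite[III.10.7]{Har}, there is a dense open set of matrices $B$ over which the projection $\mathcal X\to\CC^{m\times r}$ has surjective differential at every point. (There may be no points over this set.) Intersect these open sets over all $s$ and $\mathcal Z$.

Take $B$ in the intersection, and let $S$ and $\psi$ be given. Choose $\dot B$ with $\dot B^\top|_S=-\psi$. There is a holomorphic arc $(S_t,B_t)$ through $(S,B)$ in the relevant $\mathcal X$, such that $B_t$ has velocity $\dot B$ at $t=0$. The velocity of $S_t$ is a linear map $\Lambda:S\to\CC^m/S$. It satisfies $\Lambda u_0=\dot u_0 \bmod S$ for every holomorphic choice of $u_t\in S_t$. Differentiating $B_t^\top u_t=0$ gives $B^\top\Lambda=\psi$.

Since $S_t\cap\CC^I$ has constant dimension, every $u_0\in S\cap\CC^I$ extends to a holomorphic $u_t\in S_t\cap\CC^I$. Then $\dot u_0\in\CC^I$, which proves the rest of \eqref{eq:lift}. \qed

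\myparagraph{Proof of Lemma \ref{lem:eigen}}
For $\lambda\in H^*$, let $M_\lambda=(\id\otimes\lambda)\Gamma$, an operator on $S$. The $E_h$ are the joint eigenspaces of these operators, so their sum is indeed direct. By \eqref{eq:compatible},
\begin{align}
M_\lambda u=\lambda(h_j)\,u\qquad\text{for }u\in S_j,\ \lambda\in H_j^\perp. \label{eq:eigenvector}
\end{align}
Call a subspace \emph{invariant} if every $M_\lambda$ preserves it. Write $L^\circ$ for the largest invariant subspace contained in a subspace $L$.

\emph{Step 1: every subspace $L\subset S$ satisfies}
\begin{align}
w(L)\le w(L^\circ)+b(\dim L-\dim L^\circ). \label{eq:core}
\end{align}
The map $L\to(S/L)\otimes H$ induced by $\Gamma$ sends $L\cap S_j$ into $(S/L)\otimes H_j$, because the term $u\otimes h_j$ vanishes in the quotient. It is thus a morphism to a $b$-light system, and its kernel contains $L^\circ$. Replace $L$ by this kernel and repeat. The process stops at an invariant subspace, which must be $L^\circ$. Adding the inequalities \eqref{eq:light} gives \eqref{eq:core}.

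\emph{Step 2: we have}
\begin{align}
w(S)\le w(E)+2b(\dim S-\dim E). \label{eq:step2}
\end{align}
Define $C:S\to S\otimes H\otimes H$ by
$$(\id\otimes\lambda\otimes\lambda')\,C=M_\lambda M_{\lambda'}-M_{\lambda'}M_\lambda.$$
By \eqref{eq:eigenvector}, this commutator kills $S_j$ when $\lambda,\lambda'\in H_j^\perp$. Hence $C(S_j)\subset S\otimes(H_j\otimes H+H\otimes H_j)$. By Corollary \ref{cor:tensor}, $C$ is a morphism to a $2b$-light system. Put $T=(\ker C)^\circ$. Then $E\subset T$, and \eqref{eq:light} and \eqref{eq:core} give
$$w(T)\ge w(S)-2b(\dim S-\dim T).$$

The operators commute on $T$. So $T=\bigoplus_{h\in H}T_h$, where each $T_h$ is invariant and $M_\lambda-\lambda(h)$ is nilpotent on it for every $\lambda$. Define a linear map $\Gamma':T\to T\otimes H$ by $\Gamma'u=\Gamma u-u\otimes h$ for $u\in T_h$. Its kernel is $E$.

The operator $(\id\otimes\lambda)\Gamma'$ is the nilpotent part of $M_\lambda|_T$, so it kills every eigenvector of $M_\lambda|_T$. By \eqref{eq:eigenvector}, $\Gamma'(T\cap S_j)\subset T\otimes H_j$. Now \eqref{eq:light} gives $w(T)\le w(E)+b(\dim T-\dim E)$, and \eqref{eq:step2} follows.

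\emph{Step 3: we have}
\begin{align}
w(E)\le\sum_hw(E_h)+b\dim E. \label{eq:step3}
\end{align}
Let $\T=\{h:E_h\ne0\}$ and $\T_j=\T\cap(h_j+H_j)$. We first show that every $\T'\subset\T$ satisfies
\begin{align}
\sum_j\big(\#(\T'\cap\T_j)-1\big)_+\le b\,\#\T'. \label{eq:incidence}
\end{align}
Consider the system $\CC^{\T'}$ with subspaces $\CC^{\T'\cap\T_j}$ and standard basis $(\mathbf e_h)$. The map $\mathbf e_h\mapsto\mathbf e_h\otimes h$ satisfies \eqref{eq:compatible}, so Step 1 applies to it. Its invariant subspaces are spanned by basis vectors, since the points $h$ are distinct. The subspace $L$ of vectors with coordinate sum zero therefore has $L^\circ=0$. Its weight is the left side of \eqref{eq:incidence}, so \eqref{eq:core} proves \eqref{eq:incidence}.

Next let $u=\sum_hu_h\in E\cap S_j$, with $u_h\in E_h$. By \eqref{eq:compatible}, $\sum_hu_h\otimes(h-h_j)\in S\otimes H_j$. The non-zero $u_h$ are linearly independent, so $u_h\ne0$ implies $h\in\T_j$. Thus $E\cap S_j\subset\bigoplus_{h\in\T_j}E_h$.

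If $\T_j$ is empty, then $j$ contributes nothing to $w(E)$. Otherwise choose $h^*\in\T_j$ with $\dim E_{h^*}$ largest. Put $\T^t=\{h:\dim E_h\ge t\}$ for integers $t\ge1$. Then
$$\dim(E\cap S_j)-\dim(E_{h^*}\cap S_j)\le\sum_{h\in\T_j\setminus\{h^*\}}\dim E_h=\sum_{t\ge1}\big(\#(\T^t\cap\T_j)-1\big)_+.$$
Sum over $j$, apply \eqref{eq:incidence} to each $\T^t$, and use $\sum_t\#\T^t=\dim E$. This proves \eqref{eq:step3}.

The lemma follows from \eqref{eq:step2} and \eqref{eq:step3}. \qed

\myparagraph{Proof of Proposition \ref{prp:slopes}}
Take $B$ as in Lemma \ref{lem:lift}, with all $r\times r$ minors non-zero, and let $S=S(b)$. Since $S\subset W$, we have $(\CC^I+S)\cap W=W_I+S$ for every $I$.

\emph{Liftings are unique.} The difference of two liftings of $\psi$ maps $S$ into $W/S$, and maps $S\cap U_j$ into $(U_j+S)/S$. It is a morphism, so it is zero by Lemma \ref{lem:threshold}. The unique lifting $\Lambda_\psi$ therefore depends linearly on $\psi$.

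\emph{The operators.} Put
$$H=\Hom(\CC^r,W/S),\qquad H_j=\Hom\big(\CC^r,(U_j+S)/S\big).$$
This system is a direct sum of $r$ copies of $W/S$, so it is $b$-light. Call a linear map $\sigma:\CC^r\to\CC^m/S$ a \emph{section} if $B^\top\sigma=\id$. Fix a section $\sigma_0$. The others are the maps $\sigma_0+h$ with $h\in H$.

For $\xi\in S^*$ and $v\in\CC^r$, let $\xi\otimes v$ denote the map $u\mapsto\xi(u)v$. The vector $\Lambda_{\xi\otimes v}(u)-\xi(u)\sigma_0(v)$ lies in $W/S$ and is linear in each of $u,\xi,v$. So there is a linear map $\Gamma:S\to S\otimes H$ with
$$\big((\xi\otimes\id)\Gamma u\big)(v)=\Lambda_{\xi\otimes v}(u)-\xi(u)\sigma_0(v).$$

For each $I$ with $\#I\ge r$, the map $B^\top$ sends $\CC^I$ onto $\CC^r$. Choose a section $\sigma_I=\sigma_0+h_I$ with values in $(\CC^I+S)/S$. If $u\in S\cap\CC^I$, then $\Lambda_{\xi\otimes v}(u)-\xi(u)\sigma_I(v)$ lies in both $(\CC^I+S)/S$ and $W/S$. Hence
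\begin{align}
\Gamma u-u\otimes h_I\in S\otimes\Hom\big(\CC^r,(W_I+S)/S\big)\qquad\text{for }u\in S\cap\CC^I. \label{eq:support}
\end{align}
With $I=\omega_j$, this is the hypothesis \eqref{eq:compatible} of Lemma \ref{lem:eigen}.

\emph{Each non-zero $E_h$ equals some $W_I$.} Let $I$ be the union of the supports of the vectors of $E_h$. Then $E_h\subset W_I$, so $\#I>r$. Choose $u\in E_h$ with support exactly $I$, and put $\sigma=\sigma_0+h$. The equation $\Gamma u=u\otimes h$ says that $\Lambda_\psi(u)=\sigma(\psi(u))$ for every $\psi$.

Let $\Theta$ be any diagonal $m\times m$ matrix. It preserves every coordinate subspace, so $z\mapsto\Theta z\bmod S$ is a lifting of $B^\top\Theta|_S$. By uniqueness, $\Theta u\bmod S=\sigma(B^\top\Theta u)$. As $\Theta$ varies, $\Theta u$ runs over all of $\CC^I$. Therefore
$$z\bmod S=\sigma(B^\top z)\qquad\text{for every }z\in\CC^I.$$
Taking $z\in W_I$ shows that $W_I\subset S$. Taking $z\in\CC^I$ to represent $\sigma_I(v)$ shows that $\sigma_I=\sigma$, so $h_I=h$. Now \eqref{eq:support} gives $W_I\subset E_h$, and hence $E_h=W_I$.

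\emph{Conclusion.} By \eqref{eq:count}, $w(E_h)\le r\dim E_h$ for every $h$. Lemma \ref{lem:eigen} gives
$$\Delta(b)\le r\dim E+b(\dim S-\dim E)\le\max\{r,b\}\dim S,$$
which is \eqref{eq:key}. Equivalently, $\Delta'(b)\le-\Delta(b)/\max\{r,b\}$ for all but finitely many $b>0$. The positive function $b\mapsto\eta(b/r)$ satisfies this relation with equality. So $\Delta(b)/\eta(b/r)$ is non-increasing, and its value at $b=0$ is $w(W)$. \qed

\myparagraph{Proof of Proposition \ref{prp:rank}}
The map $\bigoplus_{j\in J}A_j\to A\otimes\CC^\kappa$ that defines $\rho_\kappa(J)$ sends $\bigoplus_{j\in J}(A_j\cap S^l)$ into $S^l\otimes\CC^\kappa$. It is thus block triangular, and its diagonal blocks are the corresponding maps for the systems $G^l$. Its rank is at least the sum of their ranks. Both $w(A)$ and $\Delta$ are sums over $l$. So we may assume that $A$ has dimension $d$, has weight $\mu d$, and is $\mu$-light.

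Fix $J$, and choose $y_1,\dots,y_n,v\in\CC^\kappa$ generically. Put
$$L=\sum_{j\in J}A_j\otimes y_j,\qquad S=\{u\in A:u\otimes v\in L\}.$$
The map $L\to A\otimes(\CC^\kappa/\CC v)$ has kernel $S\otimes v$ and rank $\rho_{\kappa-1}(J)$. Thus
\begin{align}
\dim S=\rho_\kappa(J)-\rho_{\kappa-1}(J). \label{eq:dimS}
\end{align}
We claim that for every $j\in[n]$,
\begin{align}
\rho_\kappa(J\cup\{j\})-\rho_\kappa(J\setminus\{j\})\ge\dim A_j-\dim(A_j\cap S). \label{eq:gain}
\end{align}
For $j\notin J$, this follows from $\rho_\kappa(J\cup\{j\})\ge\dim(L+A_j\otimes v)$.

For $j\in J$, define $F_t:\bigoplus_{i\in J}A_i\to A\otimes\CC^\kappa$ by $F_t(z)=\sum_iz_i\otimes y_i+t\,z_j\otimes v$. Its rank is maximal at $t=0$, and hence constant near $0$. So each $z\in\ker F_0$ extends to a holomorphic $z(t)\in\ker F_t$. Differentiating gives $z_j\otimes v=-F_0(\dot z)\in L$, that is, $z_j\in S$. The left side of \eqref{eq:gain} equals $\dim A_j-\dim\{z_j:z\in\ker F_0\}$, so the claim follows.

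Let $f_\kappa(q)=\EE\,\rho_\kappa(J)$, a polynomial in $q$. Its derivative is the expected sum over $j$ of the left side of \eqref{eq:gain}. The right sides sum to $\mu d-w(S)\ge\mu(d-\dim S)$. With \eqref{eq:dimS} we obtain
$$f_\kappa'\ge\mu\,(d-f_\kappa+f_{\kappa-1}),\qquad f_\kappa(0)=0,\qquad f_0=0.$$

Let $\Pi_t$ be a Poisson random variable of mean $t$, and put $g_\kappa(t)=\EE\min\{\kappa,\Pi_t\}$. Then
$$g_\kappa(t)-g_{\kappa-1}(t)=\Pr(\Pi_t\ge\kappa),\qquad g_\kappa'(t)=\Pr(\Pi_t<\kappa)=\Pr(\gamma_\kappa>t).$$
Hence $g_\kappa'=1-g_\kappa+g_{\kappa-1}$ and $g_\kappa(t)=t-\EE(t-\gamma_\kappa)_+$. The difference $\epsilon_\kappa(q)=f_\kappa(q)-d\,g_\kappa(\mu q)$ satisfies
$$(e^{\mu q}\epsilon_\kappa)'\ge\mu e^{\mu q}\epsilon_{\kappa-1},\qquad\epsilon_\kappa(0)=0,\qquad\epsilon_0=0.$$
By induction on $\kappa$, it is non-negative on $[0,1]$. Therefore
$$f_\kappa(q)\ge q\big(\mu d-d\,\EE(\mu-\gamma_\kappa/q)_+\big),$$
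which is the assertion. \qed

\subsection{Proofs for \S\ref{section:main}}

\myparagraph{Proof of Theorem \ref{thm:upper}}
Observing more entries cannot increase $\delta$, so we may assume that $\Omega$ is a relaxed SLMF. Then $w(W)=r(m-r)$. Proposition \ref{prp:dimension}, Proposition \ref{prp:rank} with $\kappa=r$ and $q=1$, and Proposition \ref{prp:slopes} give
$$\delta(\Omega)\le\EE\,\Delta(\gamma_r)\le r(m-r)\,\EE\,\eta(\gamma_r/r).$$
The derivative $\eta'$ is continuous, and $\eta''\le1$ on each of $(0,1)$ and $(1,\infty)$. Hence
$$\eta(x)\le\frac1e-\frac{x-1}e+\frac{(x-1)^2}2\qquad\text{for }x\ge0.$$
Since $\gamma_r/r$ has mean $1$ and variance $1/r$, we get $\EE\,\eta(\gamma_r/r)\le1/e+1/(2r)$. \qed

\myparagraph{Proof of Theorem \ref{thm:partition}}
Assign each column independently and uniformly to one of $J_1,\dots,J_r$. Proposition \ref{prp:rank} with $\kappa=1$ and $q=1/r$, together with Proposition \ref{prp:slopes}, gives
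$$\EE\sum_{\nu\in[r]}\dim\sum_{j\in J_\nu}U_j\ \ge\ r(m-r)\big(1-\EE\,\eta(\gamma_1)\big).$$
Here
$$\EE\,\eta(\gamma_1)=\frac{1-e^{-2}}2+\frac1e\int_1^\infty\frac{e^{-x}}x\,dx=0.513\ldots<0.52.$$
Fix an assignment that attains at least the expectation.

Each $U_j$ is spanned by the lines $W_\varphi$ with $\varphi\subset\omega_j$ and $\#\varphi=r+1$. Choose a basis of $\sum_{j\in J_\nu}U_j$ from such lines. Any $t\ge1$ of the chosen lines are independent and lie in $W_I$, where $I$ is the union of their supports. Thus $\#I\ge t+r$, and the supports form a partial SLMF induced by $J_\nu$. \qed

\myparagraph{Proof of Lemma \ref{lem:glue}}
In both cases of Definition \ref{dfn:glue} we have $x(D+c)\le rc$, and so $x\le r$. Let $I$ be a set of at least $r$ rows. Put
$$g=r-\#(I\cap K)\ge c,\qquad p_t=\#(I\cap P_t)\le D+c,$$
so that $\#I-r=\sum_tp_t-g$. The $t$th copy contributes at most $r(p_t-g)_+$ to $\ell(I)$. If $p_t\le g$ for all $t$, then only the added columns contribute, and $\ell(I)\le x(\#I-r)\le r(\#I-r)$.

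Otherwise we may assume that $p_1>g$. An added column has $r-c-D$ entries in $K$, so it contributes at most $(\sum_tp_t-D-c)_+\le\sum_{t\ge2}p_t$. Thus
$$\ell(I)\le r(p_1-g)+\sum_{t\ge2}\big(r(p_t-g)_++xp_t\big).$$
Each summand is at most $rp_t$. For $p_t\le g$ this follows from $x\le r$, and for $p_t>g$ it follows from $xp_t\le x(D+c)\le rc\le rg$. Hence $\ell(I)\le r(\#I-r)$. \qed

\myparagraph{Proof of Lemma \ref{lem:extend}}
Call $I$ \emph{tight} if $\#I\ge r$ and $\ell(I)=r(\#I-r)$. Every set of size $r$ is tight. Each summand of $\ell$ is a convex function of $\#(\omega_j\cap I)$, so
$$\ell(I\cup I')+\ell(I\cap I')\ge\ell(I)+\ell(I').$$
It follows that two tight sets sharing at least $r$ rows have a tight union.

Suppose that $[m]$ is not tight, and let $I$ be a maximal tight set. Let $\varphi$ consist of $r$ rows of $I$ and one row outside $I$. By maximality, no tight set contains $\varphi$. Appending a column with support $\varphi$ increases $\ell$ by one on the sets containing $\varphi$, and leaves the other values unchanged. The pattern therefore stays sparse. Repeat until $[m]$ is tight. \qed

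\myparagraph{Proof of Theorem \ref{thm:lower}}
Say that a pattern has a \emph{witness} $(s,a)$ if, for every $B$ with non-zero $r\times r$ minors, some subspace $S\subset W$ has dimension $s$ and weight at least $as$. Appending columns or unobserved rows preserves a witness.

We first show that if a pattern on $r+D$ rows has a witness $(s,a)$, then an $(N,c,x)$-gluing of it has a witness
\begin{align}
\Big(Ns,\ a+x\Big(1-\frac D{Ns}\Big)\Big). \label{eq:witness}
\end{align}
The $t$th copy provides a subspace of $W_{K\cup P_t}$ of dimension $s$. Let $S$ be the sum of these subspaces. In a linear relation among them, each term vanishes on its own $P_t$. It then lies in $W_K$, which is zero because $\#K\le r$. So $\dim S=Ns$. The columns of the copies contribute at least $Nas$ to $w(S)$. For an added column $j$, the space $S\cap U_j$ consists of the vectors of $S$ that vanish on $R$, so it has dimension at least $Ns-D$. This proves \eqref{eq:witness}.

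Start with $r$ fully observed columns on $r+D_0$ rows, where $D_0=k^{k+1}$. This pattern is sparse and has the witness $(s_0,a_0)=(D_0,r)$. For $i=0,\dots,k$, apply a $(k,D_i/k,x)$-gluing with $x=\lfloor r/(k+1)\rfloor$. Let the result have $r+D_{i+1}$ rows, and let $(s_{i+1},a_{i+1})$ be its witness \eqref{eq:witness}. For $0\le i\le k+1$,
$$D_i=k^{k+1-i}(k^2+k-1)^i,\qquad s_i=k^{k+1+i},\qquad\frac{D_i}{s_i}=\Big(1+\frac{k-1}{k^2}\Big)^i<e.$$
These gluings are allowed. Indeed, for $i\le k$ the number $c=D_i/k$ is an integer, and
$$D_i+c\le\Big(1+\frac1k\Big)e\,k^{2k+1}\le r,\qquad x(D_i+c)=x(k+1)c\le rc.$$
By Lemma \ref{lem:glue}, all the patterns are sparse.

By \eqref{eq:witness}, $a_{i+1}\ge a_i+x(1-e/k)$. Write $D,s,a$ for the values at $i=k+1$. Since $(k+1)x\ge r-k$ and $k^2\le(3-e)r$, we obtain
$$a-r\ge(r-k)\Big(1-\frac ek\Big)\ge r\Big(1-\frac3k\Big),\qquad s\ge\frac De,\qquad D\le3k^{2k+2}\le\frac3k(m-r).$$

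Finally, apply an $(N,0,0)$-gluing with $N=\lfloor(m-r)/D\rfloor$, so that $ND\ge(1-3/k)(m-r)$. Add unobserved rows until there are $m$ rows. The pattern is still sparse, and Lemma \ref{lem:extend} extends it to a relaxed SLMF $\Omega$ with witness $(Ns,a)$. By Proposition \ref{prp:dimension},
$$\delta(\Omega)\ge Ns(a-r)\ge\frac1e\Big(1-\frac3k\Big)^2r(m-r)\ge\frac1e\Big(1-\frac6k\Big)r(m-r),$$
as claimed. \qed

\end{document}
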